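# An Odd-Power Phenomenon in Minimax Level Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Willett and Nowak score a level set estimate by integrating $|f-\gamma|$ over the mislabeled region, and they suggest higher odd powers as a way to stress severe mistakes. This paper shows how far their guarantees extend to the weight $|f-\gamma|^q$, $q\ge1$, for bounded $f$ and random design. Suppose first that the noise is additive and has a known, suitably smooth density, such as the Gaussian. Then their oracle inequality holds, up to a constant, with its right side raised to the power $1-(q-r)(r+2-q)/(2q)$, where $r$ is odd and $r\le q<r+2$. No estimator achieves a larger power. Next consider their box-counting class in dimension $d\ge3$, with its approximation condition of order $\kappa>1$ stated in the new metric. The rate $n^{-\kappa/(2\kappa+d-2)+o(1)}$ is attainable if and only if $q$ is an odd integer. On bounded ranges of $q$, the loss in the exponent is comparable to the distance from $q$ to the odd integers. If the noise is only known to be bounded and symmetric, and may vary with location, the best power is $1/q$. The minimax rate on the same class is then $n^{-(q+\kappa-1)/(qd+2\kappa-2)}$ up to a logarithmic factor.

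## I. Level Set Estimation with Power Weights

Suppose that $n$ noisy values of a bounded function $f$ are observed at random points of $[0,1]^d$, and that we want the set $S^*=\{x:f(x)\ge\gamma\}$. Willett and Nowak [1] charge $|f(x)-\gamma|$ for each mislabeled point. They prove an oracle inequality for a penalized tree estimator, and deduce the rate $(\log n/n)^{\kappa/(2\kappa+d-2)}$ on a class of sets with box-counting boundaries. Neither result asks $f$ to be smooth.

In Section II-C of [1] they propose raising the empirical loss to an odd power $q$, so that severe mistakes count for more. Oddness appears there as an algebraic convenience, since it preserves signs. One could as well charge $|f(x)-\gamma|^2$, and the target $S^*$ would not change.

We show that the restriction to odd powers belongs to the problem and binds every estimator. For the weight $|f-\gamma|^q$ with $q\ge1$, the results are as follows.

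- **Oracle inequalities.** For known smooth noise and every $d$, we find the largest power of the oracle error that an estimator can guarantee. At $q=1,2,3,4,5$ it is $1,\frac34,1,\frac78,1$.
- **Minimax rates.** For known smooth noise, $d\ge3$ and $\kappa>1$, the exponent of [1] survives on the $q$-weighted box-counting class exactly when $q$ is odd. The attainable exponent is therefore not monotone in $q$, and it has a sharp peak at every odd integer.
- **Symmetric noise.** For unknown, bounded, symmetric noise that may depend on location, which is the setting of [1, Section II-C], we find the minimax rate on that class up to a logarithm. The tree estimator built for $q=1$ attains it for all $q$.

The obstacle is that rare, tall excursions above the level can be canceled by broad, shallow excursions below it. Most of the work lies in arranging this cancellation while the level set stays regular at every scale.

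### A. Paper structure

Section II defines the metrics and noise models. Section III gives the oracle inequalities and their matching lower bounds, and Section IV treats minimax rates. Section V builds the hard examples. Section VI lists what remains open, and Section VII holds the proofs.

### B. Relationship to existing work

The case $q=1$ is closely tied to classification, and the leaf-wise penalty of [1] comes from Scott and Nowak [2]. Later work includes a reduction to cost-sensitive classification [3], optimal plug-in rules for smooth densities [4], adaptive partitions [5], and optimal empirical risk minimization over large classes of sets [6]. Mason and Polonik [7] allow any power of $|f-\gamma|$ in a central limit theorem for kernel estimates of a smooth density, where parity plays no role. We know of no earlier minimax analysis for $q>1$ without smoothness of $f$.

The nearest phenomenon is in functional estimation. Lepski, Nemirovski and Spokoiny [8] showed that $L_p$ norms are easier to estimate when $p$ is an even integer; see also [9], [10]. We borrow the use of moment-matched priors from that work. Here the target is a set, the relevant function is $\operatorname{sgn}(t)|t|^q$, and independent random signs are ruled out by the boundary condition.

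Several other tools are also known. Rough mean functions are used to imitate noise in [11], and Newton interpolation is used to compare mixing measures in [12]. Bounding a likelihood ratio through the overlap of two random structures is standard [13], [14]. Our unbiased transforms of the responses are ordinary deconvolution.

## II. Error Metrics and Noise Models

We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)$ with $f(x)=\mathbb E[Y\mid X=x]$, and normalize so that $\gamma=0$ and $|f|\le1$. Lebesgue measure is $\lambda$. We write $a\preceq b$ when $a\le Cb$, and $a\asymp b$ when both directions hold. Unless stated otherwise, constants may depend on $d$, $q$, the noise model and the class parameters.

### A. Error metrics

For real $q\ge1$, let
$$\mathcal E_q(S)=\int_{\Delta(S^*,S)}|f|^q\,d\mathbb P_X,$$
where $\Delta$ is the symmetric difference. Up to normalization, $\mathcal E_1$ is the excess risk of [1].

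For odd $q$ and symmetric noise, the modified loss of [1] has excess risk proportional to $\mathcal E_q$ plus lower powers of $|f|$ weighted by noise moments. One of these terms is linear in $|f|$. If the noise is bounded and its variance is bounded below, that excess risk is therefore comparable to $\mathcal E_1$. We study the leading term $\mathcal E_q$, which carries the intended change of emphasis.

Throughout, $r$ is the odd integer with $r\le q<r+2$, and
$$\theta=\frac{q-r}{2},\qquad \alpha(q)=(1-\theta)\frac rq+\theta=1-\frac{(q-r)(r+2-q)}{2q}.$$
The distance from $q$ to the nearest odd integer is $\operatorname{dist}(q)$.

### B. Noise models

- **(K) Known noise.** $Y=f(X)+W$, where $W$ is independent of $X$, has mean zero, and has a known density $g$.
- **(S) Symmetric noise.** Given $X$, the variable $Y-f(X)$ is symmetric and lies in $[-2,2]$. Its law is unknown and may depend on $X$.

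The upper bounds in model (K) hold for every $g$. The lower bounds need $g$ to be *regular*. This means that $g\in C^\infty$, that all its derivatives are integrable, and that for small $h$ there are sets $G_h\subseteq\{g>0\}$ such that, for each $l\ge1$ and all $|t|\le h$,
$$\int_{G_h}\frac{g^{(l)}(y-t)^2}{g(y)}\,dy\le C_l,\qquad \int_{\mathbb R\setminus G_h}g(y-t)\,dy\le C_lh^l.\tag{1}$$

Gaussian densities are regular, with $G_h=\mathbb R$. So is the bounded noise with $g(y)\propto\exp(-1/(1-y^2))$ on $(-1,1)$. For it, take $G_h=\{|y|\le1-\sqrt h\}$ and note that $|g^{(l)}(y-t)|\preceq g(y)(1-|y|)^{-2l}$ on $G_h$.

## III. Oracle Inequalities for Trees

Let $M\le n$ be a power of two. As in [2], let $\mathcal T_M$ consist of the labeled binary dyadic trees whose cells have all sides at least $1/M$. We identify a tree with the union of its leaves labeled one. Put $\ell=(\log n)/n$ and
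$$\Phi_n(T)=\sum_{\text{leaves }L}\sqrt{\ell\max(p_L,\ell)},\qquad p_L=\mathbb P_X(L).$$
Define $\widehat\Phi_n$ in the same way from the empirical frequencies $\widehat p_L$. These are the penalties of [1], up to constants. We use the following form of the deviation bound in [1], [2].

**Lemma 1** *There is a constant $C_d$ with the following property. For any bounded measurable $\phi$, with probability at least $1-1/n$, every $T\in\mathcal T_M$ satisfies $\widehat\Phi_n(T)\le C_d\Phi_n(T)$ and*
$$\Big|\frac1n\sum_i\phi(Y_i)\mathbb I_{\{X_i\in T\}}-\mathbb E\big[\phi(Y)\mathbb I_{\{X\in T\}}\big]\Big|\le C_d\|\phi\|_\infty\widehat\Phi_n(T).$$

Let $k$ be odd. In model (K), choose $\eta\in(0,1]$ so that the characteristic function $\widehat g$ of the noise has no zero on $[-k\eta,k\eta]$. Expand $\psi_k(t)=\sin^k(\eta t)$ as $\sum_{|j|\le k}a_j\exp(ij\eta t)$, and put
$$\phi_k(y)=\sum_{|j|\le k}a_j\exp(ij\eta y)/\widehat g(j\eta).$$
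This function is real and bounded, and $\mathbb E[\phi_k(Y)\mid X]=\psi_k(f(X))$. In model (S) we use only $k=1$, with $\psi_1(t)=t$ and $\phi_1(y)=y$ on $[-3,3]$. Define
$$F_k(T)=-\frac1n\sum_i\phi_k(Y_i)\mathbb I_{\{X_i\in T\}}+C_d\|\phi_k\|_\infty\widehat\Phi_n(T),\qquad D_k=F_k-\min_{\mathcal T_M}F_k.$$

The estimator $\widehat T_n$ is chosen as follows.

- In model (S), minimize $F_1$.
- In model (K) with $q$ odd, minimize $F_q$.
- In model (K) with any other $q$, minimize $2^{-j}F_r+F_{r+2}$ for each integer $0\le j\le\log_2n$. Among the resulting trees, select one with the least value of $\max(D_r^{q/r},D_{r+2})$.

Each minimization over $\mathcal T_M$ is additive over leaves, so the dynamic program of [1] applies.

**Theorem 2** *Let $d\ge1$ and $q\ge1$. Put $\alpha=\alpha(q)$ in model (K) and $\alpha=1/q$ in model (S). For every $\mathbb P_X$ and every measurable $f$ with $|f|\le1$,*
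$$\mathbb E\,\mathcal E_q(\widehat T_n)\preceq\Big(\min_{T\in\mathcal T_M}\{\mathcal E_q(T)+\Phi_n(T)\}\Big)^{\alpha}.$$

The power $\alpha$ cannot be raised, even when the oracle may use only the two trees with a single leaf.

**Theorem 3** *Let $d,q,\alpha$ be as in Theorem 2, with $g$ regular in model (K). Fix $\alpha'>\alpha$ and $p>0$, and put $\varepsilon_n=n^{-p}$. Then*
$$\inf_{\widehat S}\ \sup\ \mathbb E\,\mathcal E_q(\widehat S)\succeq\varepsilon_n^{\alpha'}$$
*for large $n$. The infimum is over all estimators. The supremum is over distributions in the model with $\mathbb P_X=\lambda$ and $\min\{\mathcal E_q(\emptyset),\mathcal E_q([0,1]^d)\}\le\varepsilon_n$.*

Since $p$ may be arbitrarily small, adding a remainder $n^{-c}$ to Theorem 2 does not permit a larger power. The same is true of a factor $n^{o(1)}$.

## IV. Minimax Analysis

The functions behind Theorem 3 change sign on a very fine scale. We now ask whether a regular boundary removes the obstacle. Let $\mathcal D^q_{\rm BOX}(\kappa)$ consist of the pairs $(f,\mathbb P_X)$ with $|f|\le1$ such that

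1. $\mathbb P_X\le c_0\lambda$;
2. for every $m$, the boundary $\partial S^*$ meets at most $c_1m^{d-1}$ cells of the grid of side $1/m$;
3. for every dyadic $m$, some union $S$ of cells of that grid has $\mathcal E_q(S)\le c_2m^{-\kappa}$.

For $q=1$ this is the class of [1, Theorem 6], with $m$ read as a resolution as in [2]. As there, condition 3 uses the metric by which the estimator is judged.

Assume $d\ge3$, $1<\kappa<\infty$, $c_0\ge1$ and $c_2>0$, and let $c_1$ exceed a constant depending only on $d$. Write
$$\mathfrak M_n=\inf_{\widehat S}\sup\mathbb E\,\mathcal E_q(\widehat S),\qquad e_\kappa=\frac{\kappa}{2\kappa+d-2},$$
where the supremum runs over this class and the noise model. Take $M\ge\ell^{-1/d}$. All bounds below are for large $n$.

### A. Known noise

**Theorem 4** *Under these assumptions, consider model (K) with regular $g$.*

*(a) If $q$ is an odd integer, then $n^{-e_\kappa-o(1)}\le\mathfrak M_n\preceq(\log n/n)^{e_\kappa}$.*

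*(b) For each $\bar q$ there is $c=c(d,\kappa,\bar q)>0$ such that every other $q\in[1,\bar q]$ satisfies*
$$n^{-e_\kappa+c\operatorname{dist}(q)}\preceq\mathfrak M_n\preceq\Big(\frac{\log n}{n}\Big)^{\alpha(q)e_\kappa}.$$

*The upper bounds are attained by $\widehat T_n$, which does not use $\kappa$.*

We have $\alpha(q)e_\kappa\ge e_\kappa-\operatorname{dist}(q)/(2q)$. Hence the loss in the exponent lies between two positive multiples of $\operatorname{dist}(q)$. In particular, $q=2$ is polynomially harder than both $q=1$ and $q=3$.

The restrictions on $d$ and $\kappa$ are needed. If $d=2$ or $\kappa=1$, then $e_\kappa=1/d$. Conditions 1 and 2 alone give this exponent for $\mathcal E_1$, and $\mathcal E_q\le\mathcal E_1$.

### B. Symmetric noise

**Theorem 5** *Under the same assumptions on the class, consider model (S) and any $q\ge1$. Then*
$$n^{-\frac{q+\kappa-1}{qd+2\kappa-2}}\preceq\mathfrak M_n\preceq\Big(\frac{\log n}{n}\Big)^{\frac{q+\kappa-1}{qd+2\kappa-2}}.$$
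*The upper bound is attained by the minimizer of $F_1$, which uses neither $q$ nor $\kappa$.*

This exponent decreases strictly from $e_\kappa$ toward $1/d$ as $q$ grows. With symmetry alone, no transformation of the responses improves the worst-case rate of the ordinary tree estimator by more than a logarithmic factor.

## V. Hard Examples

### A. Fields of distributions

A rapidly oscillating function, sampled at random points, acts as a source of independent random values. We describe such functions by their local distributions.

A *field* $\nu$ assigns to each $x$ a joint law $\nu_x$ of a pair $(t,Y)$, and is constant on the cells of a dyadic grid. The value $t$ ranges over a finite subset of $[-1,1]$. Given $t$, the noise $Y-t$ has a density and obeys the noise model. Let $\mu_x$ be the law of $t$. In model (K) it determines $\nu_x$.

We write $\mu(\varphi)$ for $\int\varphi\,d\mu$. The error of a set $S$ for the field is $\int_{S^c}\mu_x(t_+^q)\,dx+\int_S\mu_x(t_-^q)\,dx$.

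Let $P_\nu$ be the law of the Poisson process of points $(X,Y)$ whose locations have intensity $2n$ and whose responses are drawn from $\nu_X$. For a prior on finitely many fields, define
$$Q_x^\pm=\mathbb E_\nu\big[\mu_x(t_\pm^q)P_\nu\big],\qquad \mathcal B=\int\|Q_x^+\wedge Q_x^-\|\,dx,$$
where the norm is total mass.

**Lemma 6** *(a) For every estimator there is a distribution in the noise model with $\mathbb P_X=\lambda$ and $\mathbb E\,\mathcal E_q(\widehat S)\ge\mathcal B-2\exp(-n/4)$. For one of the fields, its regression function has the distribution $\mu_x$ on every grid cell.*

*(b) Suppose each field has a union $S$ of grid cells with $t\ge0$ on $S$ and $t\le0$ elsewhere. Suppose that $S$ satisfies condition 2, and that the field satisfies condition 3 with constant $c_2/2$. Then $\mathfrak M_n\ge\mathcal B-2\exp(-n/4)$.*

Each set $S$ used below is a union of cells of some side $1/m_0$, and is covered by $m^{d-1}$ cells of side $1/m$ for every dyadic $m\le m_0$. Such a set satisfies condition 2 when $c_1$ is large in terms of $d$. For $m\le m_0$, use the cover at the nearest dyadic scale. For $m>m_0$, count the cells that meet the faces of its at most $m_0^{d-1}$ cubes. Condition 3 needs checking only for $m<m_0$, since $S$ itself has zero error.

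### B. Flat and spiky laws

Let $0<a\le1/2$. Let $V$ be uniform on $[a-1,a+1]$, let $U$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$, and put $Y=V+U$. We attach a value $t$ in two ways.

- The *positive flat law* has $t=a$.
- The *positive spiky law* has $t=\mathbb I_{\{V>1-a\}}$.

In the spiky law, $V$ is uniform on $[1-a,1+a]$ given $t=1$, and uniform on $[a-1,1-a]$ given $t=0$. So both laws obey model (S), and they give the same distribution to $Y$. Yet $\mathbb E|t|^q$ is $a^q$ for the first and $a$ for the second. The negative laws are their reflections.

### C. A cascade for known noise

Known noise does not allow this exact confusion. Instead we place positive spikes on a random Cantor set and conceal their moments in a negative background. Condition 3 forces the background to fade near the spikes. It does so in stages, dropping one moment at a time, and each change occurs on cubes too small to reveal it.

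For distinct nodes, define the divided difference as the signed measure
$$[z_0,\dots,z_l]=\sum_i\frac{\delta_{z_i}}{\prod_{j\ne i}(z_i-z_j)}.$$
We use three classical facts [15]. It annihilates polynomials of degree less than $l$. It integrates a smooth $\varphi$ to an average of $\varphi^{(l)}/l!$ over the convex hull of the nodes, with weights that depend only on the nodes. Finally, Newton's formula reads
$$\delta_t=\sum_{l=0}^R\prod_{i<l}(t-z_i)\,[z_0,\dots,z_l]+\prod_{i\le R}(t-z_i)\,[z_0,\dots,z_R,t].\tag{2}$$

**Parameters.** Assume $r<q<r+2$. Let $k$ be a large multiple of $2(d-1)$ and let $h=2^{-k}$. Put
$$(R,b)=\begin{cases}\big(r,\ h^{-1/(2(d-1))}\big),&q\le r+17/16,\\ (r+1,\ 1),&q>r+17/16.\end{cases}$$
In both cases $R<q$, the number $b$ is a power of two, and $h^{r+1-R}=b^{-2(d-1)}$. Define integers
$$I=8(R+1)k,\qquad J_R=2I,\qquad J_{l-1}=\Big\lceil1+\frac{2\kappa}{q-l}\Big\rceil J_l\quad(1\le l\le R),$$
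and write $J=J_1$. Put
$$v=2^{-J_0},\qquad \rho=vh^{q-1},\qquad w=2^Iv/h,\qquad B_l=2^{J_l}v\quad(0\le l\le R).$$
The nodes are $x_0=0$ and $x_l=-h_l$, where $h_l=8B_l/B_{l-1}$ for $1\le l\le R$. Set
$$\sigma_l=(-1)^lB_l\,[x_0,\dots,x_l].$$

**The random sets.** The unit cube is active at level $0$. Split each cube active at level $j-1$ into $2^{d-1}$ columns, each made of two dyadic children stacked in the last coordinate. In each column an independent fair coin selects one child to be active at level $j$. The union $A_j$ of these children has $2^{j(d-1)}$ cubes and volume $2^{-j}$.

**The plus field.** On $A_J$, use $\delta_0+(B_1/h)(\delta_h-\delta_0)$. On $A_{j-1}\setminus A_j$, use $\beta_j$, where
$$\beta_j=\delta_0+\sum_{l\ge1:\,J_l\ge j}\sigma_l\qquad(I<j\le J).$$
For $I\le j\le J$, the average of the field over a cube active at level $j$ is then
$$\bar\mu_j=\delta_0+\sum_{l\ge1:\,J_l\ge j}(1-2^{j-J_l})\sigma_l+\frac{2^jv}{h}(\delta_h-\delta_0).\tag{3}$$
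For $1\le j\le I$, take $\beta_j=\beta$, where
$$\beta=\bar\mu_I-w\prod_{i=0}^R(h-x_i)\,[x_0,\dots,x_R,h].\tag{4}$$

**The minus field.** Off $A_I$, use $\beta$. On $A_I$, use
$$\bar\mu^-=\bar\mu_I-2hw\prod_{i=0}^r(h-x_i)\,[x_0,\dots,x_r,-h,h].\tag{5}$$

**Lemma 7** *For large $k$, both fields consist of probability measures. The measures $\beta_j$ and $\bar\mu^-$ are supported on $[-h,0]$. As $k\to\infty$, we have $\bar\mu^-\{-h\}=(1+o(1))w$ and, uniformly in $j$,*
$$2^{-j}\beta_j(|t|^q)\le o(1)\,\rho\,b^{-\kappa}2^{-\kappa j}.\tag{6}$$

So the plus field has positive spikes of total weight $\rho$, and the minus field has negative spikes of about the same weight. The next lemma shows that the data cannot tell the fields apart.

Observe either field on the unit cube with Poisson intensity $N$, and keep only the points with $Y\in G_h$. Let $P^+$ and $P^-$ be the resulting laws, averaged over the coins. Let $P_x^+$ and $P_x^-$ be the corresponding laws given $x\in A_J$ and given $x\in A_I$, respectively.

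**Lemma 8** *Let $d\ge3$ and let $g$ be regular. There are $C,\tau_0>0$ such that, whenever $k$ is large and $Nv^2h^{2R}\le\tau\le\tau_0$,*
$$\mathrm{TV}(P^+,P^-)\le C\sqrt\tau\,b^{-(d-1)},\qquad \sup_x\mathrm{TV}(P_x^+,P_x^-)\le C\sqrt\tau.$$

## VI. Conclusions

For known regular noise, the oracle inequality and the rate exponent of [1] extend to $\mathcal E_q$ at odd integers. At every other $q>1$ both lose a polynomial factor, the rate doing so when $d\ge3$ and $\kappa>1$. For unknown symmetric noise, the corresponding loss occurs at every $q>1$.

The oracle powers in both models and the minimax exponent in model (S) are exact. For $q$ not odd, Theorem 4 determines the loss in the exponent only up to a constant factor, and its exact value remains open. We also leave open whether odd powers keep their advantage when the noise is independent of $X$ but has an unknown law.

## VII. Proofs of Lemmas and Theorems

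**Proof of Lemma 1** There are at most $(2n)^d$ possible leaves. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ the deviation on every leaf $L$ is at most $C\|\phi\|_\infty(\sqrt{p_L\ell}+\ell)$, and also $|\widehat p_L-p_L|\le C(\sqrt{p_L\ell}+\ell)$. The second bound gives $\max(\widehat p_L,\ell)\asymp\max(p_L,\ell)$. Now sum over the leaves. ∎

**Proof of Theorem 2** Let $\varepsilon$ be the minimum in the statement, attained at $T_0$. Then $1/n\le\varepsilon\le2$. Put $\mathcal R_k(S)=-\int_S\psi_k(f)\,d\mathbb P_X$. On $[-1,1]$, the function $\psi_k(t)$ has the sign of $t$ and $|\psi_k(t)|\asymp|t|^k$. Hence $\mathcal R_k(S)-\mathcal R_k(S^*)\asymp\mathcal E_k(S)$.

Work on the event of Lemma 1 for the one or two transforms in use. Its complement contributes at most $2/n\preceq\varepsilon^\alpha$. On this event $\mathcal R_k\le F_k\le\mathcal R_k+C\Phi_n$, and so $\min F_k\ge\mathcal R_k(S^*)$. It follows that, for all $T$,
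$$D_k(T_0)\preceq\mathcal E_k(T_0)+\varepsilon,\qquad \mathcal E_k(T)\preceq D_k(T)+\mathcal E_k(T_0)+\varepsilon.\tag{7}$$
Also $\mathcal E_k(T_0)\le\varepsilon^{k/q}$ for $k\le q$ by Hölder's inequality, and $\mathcal E_k(T_0)\le\varepsilon$ for $k\ge q$.

For odd $q$ in model (K), apply (7) with $k=q$. In model (S), apply it with $k=1$ and use $\mathcal E_q\le\mathcal E_1$.

In the remaining case, choose $j$ with $2^{-j}\asymp\varepsilon^{1-r/q}$. The corresponding candidate minimizes $2^{-j}D_r+D_{r+2}$, whose value at $T_0$ is $O(\varepsilon)$. Both terms are nonnegative, so this candidate has $\max(D_r^{q/r},D_{r+2})\preceq\varepsilon$. The same then holds for $\widehat T_n$. By (7),
$$\mathcal E_r(\widehat T_n)\preceq\varepsilon^{r/q},\qquad \mathcal E_{r+2}(\widehat T_n)\preceq\varepsilon.$$
The inequality $\mathcal E_q\le\mathcal E_r^{1-\theta}\mathcal E_{r+2}^\theta$ finishes the proof. ∎

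**Proof of Theorem 3** We apply Lemma 6(a) to constant fields.

In model (S), take the equal mixture of the positive spiky law and the negative flat law, with $a=\varepsilon_n^{1/q}$. Give it and its reflection prior probability $1/2$ each. For each field, one of the two trivial sets has error $a^q/2$. The data have the same law under both, so $\mathcal B\ge a/4$.

In model (K) with odd $q$, the single field $(1-2\varepsilon_n)\delta_0+\varepsilon_n(\delta_1+\delta_{-1})$ has $\mathcal B=\varepsilon_n$.

Now let $r<q<r+2$ in model (K). Fix a small $\eta\in(0,1)$, then a large integer $K$, and then a small $c>0$. Put
$$a=c\,\varepsilon_n^{1/q},\qquad H=a^\eta,\qquad h=a^\theta H^{1-\theta}.$$
Then $a\ll h\ll H\ll1$. Let the nodes $t_i$ be $a,2a,\dots,\frac{r+1}2a$, followed by $h$, followed by $H,2H,\dots,KH$. Define
$$b_i=\frac1{t_i\prod_{j\ne i}(t_i^2-t_j^2)},\qquad \mu=\frac{\sum_i|b_i|\,\delta_{\operatorname{sgn}(b_i)t_i}}{\sum_i|b_i|}.$$
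The moment of $\mu$ of order $2l+1$ is proportional to the divided difference of $z^l$ at the nodes $t_i^2$. It therefore vanishes for $l\le K$.

At the three scales, $|b_i|$ has order
$$a^{-r}h^{-2}H^{-2K},\qquad h^{-r-2}H^{-2K},\qquad H^{-r-2-2K}.$$
The atoms of $\mu$ thus have orders $1$, $(a/h)^r$ and $a^rh^2H^{-r-2}$. The first and third groups each contribute $O(a^q)$ to $\mu(|t|^q)$. The middle atom contributes an amount of order
$$a^rh^{q-r}=a^{r+2\theta^2}H^{2\theta(1-\theta)}\ge a^{q\alpha(q)+\eta}.$$

Give $\mu$ and its reflection $\check\mu$ equal prior probability. For each, the trivial set that labels the middle atom correctly has error $O(a^q)$, which is at most $\varepsilon_n$ for small $c$. The two measures share their moments through order $2K$. Taylor's formula in $L^1$ gives $\|g*\mu-g*\check\mu\|_1\preceq H^{2K}$, which is $o(1/n)$ for large $K$.

The two Poisson laws are then $o(1)$ apart in total variation, so $\mathcal B\succeq\varepsilon_n^{\alpha(q)+\eta/q}$. It suffices to take $\eta\le q(\alpha'-\alpha)$. ∎

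**Proof of Theorem 4** *Upper bounds.* Fix a dyadic $m\le\ell^{-1/d}$. Starting from the unit cube, split every cube of side greater than $1/m$ that meets $\partial S^*$ into its $2^d$ children. Label correctly the leaves that miss $\partial S^*$, and label the others as in condition 3. This gives $T_m\in\mathcal T_M$ with
$$\mathcal E_q(T_m)\le c_2m^{-\kappa},\qquad \mathbb P_X(\Delta(S^*,T_m))\preceq\frac1m,\qquad \Phi_n(T_m)\preceq\sqrt\ell\sum_{2^j\le m}2^{j(d/2-1)}\preceq m^{d/2-1}\sqrt\ell.\tag{8}$$
Take $m\asymp\ell^{-1/(2\kappa+d-2)}$ and apply Theorem 2.

For the lower bounds, tile the slab $[0,1]^{d-1}\times[0,u]$ by dyadic cubes of side $u$, and put $t=0$ off the slab.

*Lower bound in (a).* Let $u\asymp n^{-1/(2\kappa+d-2)}$, $p=\min(1,c_2/2)u^{\kappa-1}$ and $h=n^{-\eta}$, with $\eta>0$ fixed. Give each cube the measure $(1-p)\delta_0+p\delta_{\pm h}$ with an independent fair sign. The empty set has error at most $c_2u^\kappa/2$, so Lemma 6(b) applies.

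By (1), all responses lie in $G_h$ with probability $1-o(1)$. Restricted to $G_h$, the data in one cube have $\chi^2$ divergence at most $\exp(Cnu^dp^2h^2)-1=o(1)$ from pure noise. Hence $\mathcal B\succeq uph^q\asymp n^{-e_\kappa-q\eta}$, and $\eta$ is arbitrary.

*Lower bound in (b).* Use the parameters of Section V-C. Let $u$ be the least power of two such that
$$u\rho\le(c_2/2)s^\kappa,\qquad s=bu.\tag{9}$$
Since $\kappa>1$, we have $u\rho\asymp s^\kappa$ and $s^{\kappa-1}\asymp\rho/b\to0$.

Fix a small $\tau$. The number $n_k=\tau/(2u^dv^2h^{2R})$ is comparable to a fixed positive power of $2^k$. Choose the least admissible $k$ with $n_k\ge n$. Then $n\asymp n_k$, and Lemma 8 applies with $N=2nu^d$.

Group the cubes of the slab into blocks of $b^{d-1}$, according to the dyadic cube of side $s$ that contains them. Give each block an independent fair sign. In each cube, place an independent rescaled copy of the field with its block's sign. Let $S$ be the union of the copies of $A_J$ in the plus blocks. It has the covering property stated after Lemma 6.

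We check condition 3 in three ranges.

- For $m\le1/s$, the empty set has error at most $u\rho\le(c_2/2)m^{-\kappa}$.
- For $m=2^j/u$ with $0\le j\le J$, use the copies of $A_j$ in the plus blocks. By (6) and (9), the error is at most
$$u\sum_{i>j}2^{-i}\beta_i(|t|^q)\le o(1)\,u\rho\, b^{-\kappa}2^{-\kappa j}\le(c_2/2)m^{-\kappa}.$$
- For $1/s\le m\le1/u$, use the cubes of side $s$ that contain plus blocks. The error equals that of the case $j=0$.

So Lemma 6(b) applies. Fix $x$ in the slab. Let $\mathbb P_x^+$ be the law of all the data given that the block of $x$ is plus and that $x$ lies in its cube's copy of $A_J$. Define $\mathbb P_x^-$ with the minus sign and $A_I$. Then
$$Q_x^+\ge\tfrac12\,2^{-J}B_1h^{q-1}\,\mathbb P_x^+=\tfrac\rho2\,\mathbb P_x^+,\qquad Q_x^-\ge\tfrac14\,2^{-I}wh^q\,\mathbb P_x^-=\tfrac\rho4\,\mathbb P_x^-.$$

Under either law, the cubes of this block are independent of each other and of the remaining data. The remaining data have the same distribution under both. Since $h$ is polynomially small in $n$, (1) shows that all responses lie in $G_h$ with probability $1-o(1)$. Lemma 8 and subadditivity over the cubes give
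$$\mathrm{TV}(\mathbb P_x^+,\mathbb P_x^-)\le2C\sqrt\tau+o(1)\le\tfrac12.$$
Therefore $\mathcal B\ge u\rho/8$.

It remains to express this in terms of $n$. From $n\asymp n_k$ we get $vh^R\asymp(nu^d)^{-1/2}$, and so
$$s^\kappa\asymp u\rho\asymp s^{1-d/2}n^{-1/2}h^{-\omega},\qquad\text{where }h^{-\omega}=b^{d/2-1}h^{q-1-R}.$$
Solving for $s$ gives
$$\mathcal B\succeq(nh^{2\omega})^{-e_\kappa}.\tag{10}$$
If $R=r$, then $\omega=\frac{d-2}{4(d-1)}+r+1-q\ge\frac1{16}$. If $R=r+1$, then $\omega=r+2-q$ and $q-R>\frac1{16}$. In both cases $\omega(q-R)\ge\operatorname{dist}(q)/16$.

Write $J_0=Kk$, so that $v=h^K$. The recursion for $J_l$ gives $16(R+1)\le K\le C(\kappa,\bar q)/(q-R)$. Moreover $u^{\kappa-1}\asymp\rho b^{-\kappa}\ge h^{(2+\kappa)K}$ and $vh^R\ge h^{2K}$. Hence $n\preceq h^{-C(d,\kappa)K}$. It follows that $h^{-\omega}\succeq n^{c'\operatorname{dist}(q)}$ for some $c'=c'(d,\kappa,\bar q)>0$. Insert this in (10). ∎

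**Proof of Theorem 5** Put $\kappa'=1+(\kappa-1)/q$. The exponent in the statement is $e_{\kappa'}$. By (8) and Hölder's inequality, $\mathcal E_1(T_m)\preceq m^{-\kappa'}$. Take $m\asymp\ell^{-1/(2\kappa'+d-2)}$ and apply Theorem 2 with $q=1$. The upper bound follows from $\mathcal E_q\le\mathcal E_1$.

For the lower bound, let $a=cu^{(\kappa-1)/q}$ with $c\le1/2$ and $c^q\le c_2/2$. Let $u$ be the largest power of two with $nu^da^2\le1$. Give the cubes of the slab independent fair signs, and draw one further independent fair sign. A cube whose sign equals this last sign receives the spiky law of its own sign. Every other cube receives the flat law of its own sign. Off the slab, put $t=0$ and $Y=U$.

Labeling the whole domain with the spiky sign has error at most $ua^q\le c_2u^\kappa/2$. So Lemma 6(b) applies.

The square root of the density of $U$ has a derivative of $L^2$ norm $\pi/2$. The positive and negative response densities thus have squared Hellinger distance at most $\pi^2a^2$. The Poisson laws $P_+,P_-$ for one cube have Hellinger affinity at least $\exp(-\pi^2)$, and so $\|P_+\wedge P_-\|\succeq1$.

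The law $P'$ of the data outside that cube depends on neither its sign nor the spiky sign. For $x$ in the cube we therefore have $Q_x^\pm\ge(a/4)P_\pm\otimes P'$. Hence $\mathcal B\succeq ua\asymp u^{\kappa'}\asymp n^{-e_{\kappa'}}$. ∎

**Proof of Lemma 6** Draw a field from the prior. Refine its grid to cubes $C$ of side $2^{-j}$, and attach to each an independent uniform variable $U_C$ on $[0,1)$. For $x\in C$, let $f(x)$ be the quantile of $\mu_x$ at the fractional part of $2^jx^{(1)}+U_C$, where $x^{(1)}$ is the first coordinate. Draw responses from $\nu_x(\cdot\mid t=f(x))$.

Every such $f$ has exactly the distribution $\mu_x$ on each $C$. Given the field, the values at points of distinct cubes are independent with the prescribed laws.

With $X_0$ an independent uniform point, the average risk is
$$\mathbb E\big[f_+^q(X_0)\mathbb I_{\{X_0\notin\widehat S\}}+f_-^q(X_0)\mathbb I_{\{X_0\in\widehat S\}}\big].$$
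For large $j$, two of $X_0,\dots,X_n$ share a cube with probability at most $\exp(-n/4)$. Up to that error we may treat the pairs $(f(X_i),Y_i)$ as independent draws from the field.

A Poisson sample of mean size $2n$ supplies $n$ such observations except with probability at most $\exp(-n/4)$. In the Poisson experiment every rule has average risk
$$\int\big[Q_x^+(x\notin\widehat S)+Q_x^-(x\in\widehat S)\big]\,dx\ge\mathcal B.$$
Some realization of $f$ has risk at least the average, which proves (a).

For (b), replace the value $0$ by $\zeta$ on $S$ and by $-\zeta$ off $S$, shifting the responses with it. The level set is now exactly $S$. Every error increases by between $0$ and $\zeta^q$. Only finitely many $m$ need checking in condition 3, so it holds for small $\zeta$. As $\zeta\to0$, the law of the data converges in total variation, because the noise has a density. ∎

**Proof of Lemma 7** Since $J_{l-1}\ge2J_l$, the ratios $h_{l-1}/h_l$ and $h_R/h$ tend to zero. In particular $B_1/h=h_1/(8h)\to0$ and $w\to0$.

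Put $\pi_0=1$ and $\pi_i=B_ih_i^{-i}$. Using $h_{i+1}\cdots h_l=8^{l-i}B_l/B_i$, we obtain
$$\sigma_l\{x_i\}=(1+o(1))(-8)^{i-l}\pi_i\qquad(0\le i\le l).\tag{11}$$
Consider any measure
$$\delta_0+\sum_{l=1}^{l_0}a_l\sigma_l,\qquad \tfrac12\le a_l\le\tfrac32.\tag{12}$$
It has total mass one. By (11) and $\frac32\sum_{i\ge1}8^{-i}=\frac3{14}$, its atom at $x_i$ lies in $[\pi_i/4,2\pi_i]$ for each $i\le l_0$. So it is a probability measure on $[-h,0]$.

Each $\beta_j$ with $j>I$ has the form (12). By (2), (3) and (4), so does $\beta$, with
$$a_l=1-2^{I-J_l}+(-1)^l\frac{w}{B_l}\prod_{i<l}(h-x_i)=1+O(2^{I-J_l}).$$

If $\beta_j$ charges $x_i$ with $i\ge1$, then $j\le J_i$. The recursion for $J_{i-1}$ gives $h_i^{q-i}\preceq2^{-2\kappa J_i}$. Hence
$$2^{-j}\pi_ih_i^q\preceq v\,2^{-j}\,2^{-(\kappa-1)J_i}\,2^{-\kappa J_i}\le v\,2^{-\kappa j}h^{16\kappa(R+1)}.$$
Since $\rho b^{-\kappa}\ge vh^{R+1+\kappa}$, this proves (6).

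Finally, $\bar\mu_I$ is a measure of the form (12) plus $w(\delta_h-\delta_0)$. The correction in (5) removes its atom at $h$ exactly. It creates at $-h$ the atom
$$w\prod_{i=0}^r\frac{h-x_i}{-h-x_i}=(1+o(1))(-1)^{r+1}w,$$
which is positive because $r$ is odd. By (11), it changes the atom at $x_i$, for $i\le r$, by
$$O(wh^r\pi_i/B_r)=O(2^{I-J_r}\pi_i)=o(\pi_i).$$
The correction has total mass zero, so $\bar\mu^-$ is a probability measure on $[-h,0]$. ∎

**Proof of Lemma 8** *Expansion of the fields.* For signed measures, put
$$\langle\sigma,\sigma'\rangle=\int_{G_h}\frac{(g*\sigma)(g*\sigma')}{g*\beta},\qquad\|\sigma\|^2=\langle\sigma,\sigma\rangle.$$
We have $g*\beta\ge g/4$, because $\beta\{0\}\ge1/4$. By the averaging property and (1), each divided difference of order $1,\dots,r+2$ with nodes in $[-h,h]$ has norm $O(1)$.

Let $H_0=1$ and $H_j=\mathbb I_{A_j}-\mathbb I_{A_{j-1}\setminus A_j}$. Taking successive dyadic averages gives
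$$\mu_x^\pm-\beta=\sum_{j=0}^JH_j(x)\,\xi_j^\pm$$
with nonrandom coefficients. With $\bar\mu^+=\bar\mu_I$, these are
$$\xi_0^\pm=2^{-I}(\bar\mu^\pm-\beta),\qquad \xi_j^\pm=2^{j-I-1}(\bar\mu^\pm-\beta)\quad(1\le j\le I),$$
and, for $j>I$, $\xi_j^+=(\bar\mu_j-\beta_j)/2$ and $\xi_j^-=0$. From (3), (4), (5) and $R\le r+1$,
$$\begin{aligned}&\|\xi_j^\pm\|\preceq2^jvh^R,\quad \|\xi_j^+-\xi_j^-\|\preceq2^jvh^{r+1}&&(j\le I),\\ &\|\xi_j^+\|\preceq2^jv&&(j>I).\end{aligned}\tag{13}$$

*Overlap of two cascades.* Take two independent sets of coins, and mark the second by a prime. Put $O_0=1$. For $j\ge1$, consider the columns of the cubes active at level $j-1$ in both cascades. Let $O_j$ be the number where the coins agree minus the number where they differ. Then $\int H_jH_i'=0$ for $i\ne j$, and $\int H_jH_j'=2^{1-jd}O_j$ for $j\ge1$.

With $d'=d-9/4$, define
$$\Psi(\mathbf t)=\mathbb E\exp\Big(\sum_{j=0}^Jt_jO_j\Big),\qquad|\mathbf t|_*=\max_j2^{d'j}|t_j|.$$
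We claim that
$$\Psi(\mathbf t)\le\exp(6|\mathbf t|_*)\qquad\text{if }|\mathbf t|_*\le1/5.\tag{14}$$
We claim this also when both cascades are conditioned to contain a given point at a given level.

Let $z_j$ be the logarithm of the exponential moment contributed by the levels beyond $j$ inside one common active cube of level $j$. Then $z_J=0$, and independence of the columns gives
$$z_{j-1}=2^{d-1}\log\frac{\exp(t_j+z_j)+\exp(-t_j)}2=2^{d-1}\Big[\frac{z_j}2+\log\cosh\Big(t_j+\frac{z_j}2\Big)\Big].$$
Thus $0\le z_{j-1}\le2^{d-2}[z_j+(t_j+z_j/2)^2]$.

Suppose $z_j\le10|\mathbf t|_*^22^{-2d'j}$. Then the last bracket is at most $14|\mathbf t|_*^22^{-2d'j}$. For $d\ge3$ we have $14\cdot2^{d-2-2d'}\le14/\sqrt2<10$. So the supposed bound passes to $j-1$, and it holds for all $j$.

Without conditioning, $\log\Psi=t_0+z_0$. Conditioning forces agreement in one column at each level along a single chain, and leaves the other coins unchanged. In either case
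$$\log\Psi\le\sum_{j\ge0}(|t_j|+z_j)\le\frac{|\mathbf t|_*}{1-2^{-3/4}}+\frac{10|\mathbf t|_*^2}{1-2^{-3/2}}\le6|\mathbf t|_*,$$
which is (14).

The function $\Psi$ is convex, nonnegative, and bounded on the ball of radius $1/5$. It is therefore Lipschitz in $|\cdot|_*$ on the ball of radius $1/10$, with an absolute constant.

*Likelihood ratios.* Let $P_0$ be the law of the retained points under the constant field $\beta$. For fixed fields $\mu,\mu'$ with likelihood ratios $Z,Z'$, the Poisson exponential formula gives
$$\mathbb E_0ZZ'=\exp\Big(N\int\langle\mu_x-\beta,\mu_x'-\beta\rangle\,dx\Big).$$
Put $Z_\pm=dP^\pm/dP_0$. For signs $a,a'$, averaging over the coins gives $\mathbb E_0Z_aZ_{a'}=\Psi(\mathbf t^{aa'})$, where
$$t_0^{aa'}=N\langle\xi_0^a,\xi_0^{a'}\rangle,\qquad t_j^{aa'}=2^{1-jd}N\langle\xi_j^a,\xi_j^{a'}\rangle\quad(j\ge1).$$

For $j\le I$, (13) shows that $2^{d'j}t_j^{aa'}$ is $O(\tau)$, and that changing one sign alters it by $O(\tau h^{r+1-R})$. For $j>I$, it is $O(\tau2^{-I/4}h^{-2R})=O(\tau h^2)$. Therefore
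$$|\mathbf t^{aa'}|_*\preceq\tau,\qquad |\mathbf t^{++}-\mathbf t^{+-}|_*+|\mathbf t^{--}-\mathbf t^{+-}|_*\preceq\tau b^{-2(d-1)}.$$
For small $\tau_0$, the Lipschitz property yields
$$\mathbb E_0(Z_+-Z_-)^2=\Psi(\mathbf t^{++})-2\Psi(\mathbf t^{+-})+\Psi(\mathbf t^{--})\preceq\tau b^{-2(d-1)}.$$
The first assertion follows by the Cauchy–Schwarz inequality.

The conditioned form of (14) gives $\chi^2(P_x^\pm,P_0)\le\exp(C\tau)-1$. The second assertion follows by the triangle inequality. ∎
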